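\documentclass{article}
\usepackage{fullpage,times,amsmath,amsfonts,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\lra}{$k$-{\sf LRA}$_p$}
\newcommand{\css}{$k$-{\sf CSS}$_p$}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Simple Algorithm for $\ell_p$ Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chierichetti, Gollapudi, Kumar, Lattanzi, Panigrahy, and Woodruff gave the first provable algorithms for rank-$k$ approximation in the entrywise $\ell_p$ norm that cover every $p\ge 1$. Their efficient algorithms build a solution of larger rank and then reduce its rank. We give a short and direct proof of a stronger theorem: a deterministic local search on a $k\times k$ determinant finds a rank-$k$ matrix within a factor $16(k+1)^3$ of optimal, in polynomial time, for all $k$ and all $p\in[1,\infty]$. The proof needs only H\"older's inequality and elementary linear algebra. We also include self-contained proofs of their two guarantees for column subset selection.
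\end{abstract}

\section{Introduction}

In $\ell_p$ low-rank approximation we are given an $n\times m$ matrix $A$, and we look for a matrix of rank at most $k$ that is close to $A$ in the entrywise $\ell_p$ norm. For $p=2$ the singular value decomposition (SVD) gives the optimum. Other values of $p$ serve other purposes: $p=1$ limits the influence of outliers, and $p=\infty$ controls every entry. In these cases the SVD can be far from optimal, so one asks for approximation algorithms.

Chierichetti et al.~\cite{CGK} gave such algorithms for all $p$. They state four guarantees.
\begin{center}
\begin{tabular}{llll}
\hline
Result in \cite{CGK} & Output & Factor & Time\\
\hline
Theorems 3 and 4 & $k$ columns & $k+1$ & $m^k\poly(nm)$\\
Theorem 7 & $O(k\log m)$ columns & $O(k)$ & $\poly(nm)$\\
Theorem 11 & rank $k$ & $O(k^4\log k)$ & $O(k\log m)^k\poly(nm)$\\
Theorem 14 (constant $p$) & rank $k$ & $(k\log m)^{O(p)}$ & $\poly(nm)$\\
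\hline
\end{tabular}
\end{center}
Each row is proved from the rows above it. The chain ends with the last two rows, which solve the rank-$k$ problem efficiently, and these are what we call the main theorem. Their proof passes through a column selection theorem, recursive random sampling with a guess of the optimum, $\ell_p$ regression, and a well-conditioned basis obtained from the L\"owner--John ellipsoid. It finishes with either an exhaustive search or two $\ell_p$ subspace embeddings.

\subsection{Our Contributions}

We show that none of these steps is needed.

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty]$ there is a deterministic polynomial-time algorithm that, given $A$ and $k$, returns $U\in\reals^{n\times k}$ and $V\in\reals^{k\times m}$ with
$$|A-UV|_p\le 16(k+1)^3\min_{\mathrm{rank}\,B\le k}|A-B|_p .$$
\end{theorem}

This implies both Theorem 11 and Theorem 14 of \cite{CGK}. The algorithm keeps $k$ test vectors on each side of $A$, and these determine a rank-$k$ approximation. From the residual it reads off one more pair of test vectors. If the error is large, then the residual is large on the new pair, by a trace bound (Lemma~\ref{lem:large}). If the residual is large on the new pair, then an exchange of test vectors doubles a determinant, by the cofactor formula (Lemma~\ref{lem:small}). The determinant can double only polynomially many times. This is the whole proof, and it is given in Section~\ref{sec:main}.

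The first two rows of the table are no longer needed for the main theorem. They are of independent interest because they select actual columns, so we prove them too. For the first row (Section~\ref{sec:css}) we claim no new idea: the argument in \cite{CGK} is already short, and we only condense it. For the second row (Section~\ref{sec:bi}) we use a single linear dependence in place of the column selection theorem, we do not guess the optimum, and we treat all $p$ at once. The three sections are independent of each other. We do not revisit the lower bound or the experiments of \cite{CGK}.

\subsection{Related Work}

Song, Woodruff, and Zhong~\cite{SWZ17} used sketching to obtain rank $k$ and factor $\poly(k)\log m$ for $p\in[1,2]$. Dan et al.~\cite{Dan} sharpened the factor $k+1$ by Riesz--Thorin interpolation and kept the rest of the chain in \cite{CGK}. They quote the factor of Theorem 11 as $O(k^4\log m)$; indeed, the basis in its proof has $O(k\log m)$ columns. Theorem~\ref{thm:main} gives the dimension-free form that was originally stated. For $p=1$, Mahankali and Woodruff~\cite{MW} obtained rank $k$ and factor $\poly(k)$ in polynomial time. They use a bi-criteria algorithm analyzed with Lewis weights, followed by two stages of rank reduction. Much better factors are known in time $n^{\poly(k)}$ \cite{Ban,ABH}. We know of no earlier polynomial-time, rank-$k$, $\poly(k)$-approximation for $2<p<\infty$.

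The closest work in method is on cross approximation. Schneider~\cite{Sch} and Goreinov and Tyrtyshnikov~\cite{GT} showed that a $k\times k$ submatrix of maximum volume gives a $(k+1)^2$-approximation for $p=\infty$. Up to a constant factor an approximate local maximum suffices, and one can be found in polynomial time; see \cite{DGTY,U2}. Thus the case $p=\infty$ of Theorem~\ref{thm:main} is known, with a better factor, and Lemma~\ref{lem:small} is their argument with test vectors in place of coordinate vectors. Determinants of test vectors are classical in the theory of $s$-numbers. In particular, Ullrich~\cite{U1} uses an approximant of the same form as ours, at a nearly global maximum of the determinant, to prove sharp bounds in operator norms.

Our addition is Lemma~\ref{lem:large}. For finite $p$ the entrywise norm differs from the operator norm that test vectors measure, and the latter is in general hard to compute. The lemma overcomes both obstacles by showing that $m$ explicit pairs of test vectors control the entrywise error. Its ingredients are familiar. Each pair is one step of Boyd's power method~\cite{Boyd}, and comparing trace with rank is a standard device (see, e.g., \cite{Alon}).

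Finally, the sampling scheme of Section~\ref{sec:bi} is from \cite{CGK}. Discarding a fixed fraction of best-fitted columns, and charging their cost so as to avoid a factor depending on $m$, are ideas of Song, Woodruff, and Zhong~\cite{SWZ19}. Better bi-criteria factors, proved with heavier tools, appear in \cite{MW,WY}.

\section{Background}

For a matrix $M$, we write $M_j$ for its $j$th column, $M_S$ for the columns indexed by $S$, and $|M|_p$ for the $\ell_p$ norm of its entries. The $\ell_p$ distance from a vector $v$ to the column span of $M$ is $d_p(v,M)$. The exponent $q$ satisfies $1/p+1/q=1$.

The input is $A\in\reals^{n\times m}$, where $1\le k\le m\le n$. Fix a matrix $A^\star$ of rank at most $k$ that is closest to $A$, and put
$$\Delta=A-A^\star,\qquad \delta=|\Delta|_p,\qquad \delta_j=|\Delta_j|_p .$$
Then $\delta$ is the $\ell_p$ norm of $(\delta_1,\dots,\delta_m)$. Following \cite{CGK}, \lra{} is the problem of minimizing $|A-UV|_p$ over $U\in\reals^{n\times k}$ and $V\in\reals^{k\times m}$. In \css{}, the factor $U$ must consist of columns of $A$.

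For running times we take $p$ to be rational or infinite, and we scale the rational input so that its entries are integers of at most $L$ bits. As usual, $\poly(nm)$ hides a polynomial dependence on $L$. In Sections~\ref{sec:css} and~\ref{sec:bi} we follow \cite{CGK} in treating $\ell_p$ regression, a convex program, as solvable in polynomial time. Theorem~\ref{thm:main} does not use regression.

A \emph{test vector} is a vector $u$ with $|u|_q\le1$ whose entries are integer multiples of $1/(4n)$. The grid serves only to keep the numbers short. By H\"older's inequality, for any $E\in\reals^{n\times m}$ and test vectors $y\in\reals^n$, $x\in\reals^m$,
\begin{equation}\label{eq:holder}
|y^TEx|\le|E^Ty|_p\le|E|_p .
\end{equation}
Conversely, for any vector $v$ with at most $n$ entries, we can compute a test vector $v^\#$ with
\begin{equation}\label{eq:dual}
v^Tv^\#\ge|v|_p/2 .
\end{equation}
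For $v=0$ take $v^\#=0$. Otherwise start from the vector $u$ that gives equality in H\"older's inequality: $u_i=\sgn(v_i)(|v_i|/|v|_p)^{p-1}$ if $p<\infty$, and a signed coordinate vector at a largest entry of $v$ if $p=\infty$. Round each $u_i$ toward zero onto the grid, moving it by at most $1/(2n)$; this needs only $O(\log n)$ bits of $u_i$. The inner product drops from $|v|_p$ by at most $|v|_1/(2n)\le|v|_p/2$.

\section{A $\poly(nm)$-time algorithm for \lra}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. If $R$ is a residual matrix and $y,x$ are test vectors, we call $y^TRx$ a \emph{pivot}, as in Gaussian elimination.

\subsection{Finding a large pivot}

We first observe that a low-rank matrix with small rows has a small diagonal.

\begin{lemma}\label{lem:trace}
If a square matrix $H$ has rank at most $r$ and each of its rows has $\ell_p$ norm at most $\eta$, then its diagonal has $\ell_p$ norm at most $r\eta$.
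\end{lemma}
\begin{proof}
Choose $z$ with $|z|_q=1$ such that the norm of the diagonal equals $\sum_jH_{j,j}z_j$, which is the trace of $H\diag(z)$. By H\"older's inequality each row of $H\diag(z)$ has $\ell_1$ norm at most $\eta$, so each eigenvalue has modulus at most $\eta$. At most $r$ eigenvalues, counted with multiplicity, are nonzero.
\end{proof}

\begin{lemma}\label{lem:large}
Let $B$ have rank at most $k$ and let $R=A-B$. For $j\in[m]$ put
$$y_j=(R_j)^\#,\qquad x_j=(R^Ty_j)^\#,$$
and let $\rho=\max_j y_j^TRx_j$. Then $|R|_p\le 8k\rho+(4k+2)\delta$.
\end{lemma}
\begin{proof}
Let $H$ be the $m\times m$ matrix whose $j$th row is $y_j^T(R-\Delta)$. Since $R-\Delta=A^\star-B$, the rank of $H$ is at most $2k$. By \eqref{eq:holder} and \eqref{eq:dual}, the $j$th row has norm at most $|R^Ty_j|_p+\delta\le2\rho+\delta$, and
$$|R_j|_p\le 2y_j^TR_j\le 2|H_{j,j}|+2\delta_j .$$
Taking the $\ell_p$ norm over $j$ and applying Lemma~\ref{lem:trace} gives $|R|_p\le 2\cdot2k(2\rho+\delta)+2\delta$.
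\end{proof}

\subsection{Bounding the pivot at a local maximum}

Let $Y\in\reals^{n\times k}$ and $X\in\reals^{m\times k}$ have test vectors as columns, with $Y^TAX$ invertible. Given one more pair of test vectors $y,x$, define
\begin{equation}\label{eq:def}
M=Y^TAX,\qquad R=A-AXM^{-1}Y^TA,\qquad G=[Y\ y]^TA\,[X\ x].
\end{equation}
Thus $R$ is the residual of a rank-$k$ approximation, and $G$ is $M$ with one extra row and one extra column.

\begin{lemma}\label{lem:small}
If every $k\times k$ minor of $G$ has absolute value at most $2|\det M|$, then $y^TRx\le2(k+1)^2\delta$.
\end{lemma}
\begin{proof}
Let $\rho=y^TRx$; we may assume $\rho>0$. Eliminating the last row of $G$ gives
$$\det G=\det M\cdot\bigl(y^TAx-y^TAXM^{-1}Y^TAx\bigr)=\rho\det M .$$
By the cofactor formula, $|G^{-1}|_\infty\le2/\rho$. The matrix $E=[Y\ y]^T\Delta\,[X\ x]$ has $|E|_\infty\le\delta$ by \eqref{eq:holder}. The matrix $G-E=[Y\ y]^TA^\star[X\ x]$ has order $k+1$ and rank at most $k$, so $Gv=Ev$ for some $v$ with $|v|_\infty=1$. Hence
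\[1=|G^{-1}Ev|_\infty\le(k+1)^2\cdot\frac2\rho\cdot\delta. \qedhere\]
\end{proof}

\subsection{The algorithm}

If $A$ has rank at most $k$, Gaussian elimination factors it exactly. Otherwise we run Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE An integer $k$ and a matrix $A$ of rank greater than $k$
\ENSURE $U\in\reals^{n\times k}$, $V\in\reals^{k\times m}$
\STATE Let $Y,X$ consist of the coordinate vectors that select an invertible $k\times k$ submatrix of $A$.
\STATE Compute $M$ and $R$ by \eqref{eq:def}.
\STATE Let $(y,x)$ be the pair $(y_j,x_j)$ of Lemma~\ref{lem:large} with the largest pivot, and compute $G$.
\STATE If a $k\times k$ minor of $G$ exceeds $2|\det M|$ in absolute value, replace $Y$ and $X$ by the corresponding columns of $[Y\ y]$ and $[X\ x]$, and go to Step 2.
\STATE Output $U=AX$ and $V=M^{-1}Y^TA$.
\end{algorithmic}
\caption{A $16(k+1)^3$-approximation to \lra.}\label{alg:main}
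\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When the algorithm stops, Lemma~\ref{lem:small} bounds the pivot $\rho$ of Lemma~\ref{lem:large}. Therefore
$$|A-UV|_p=|R|_p\le16k(k+1)^2\delta+(4k+2)\delta\le16(k+1)^3\delta .$$

Initially $|\det M|$ is a positive integer, and each exchange more than doubles it. By \eqref{eq:holder}, we always have $|M|_\infty\le|A|_p\le nm2^L$, and so $|\det M|\le(knm2^L)^k$. Hence there are at most $k(L+\log_2(knm))$ exchanges. Only $X$ and $Y$ are carried from one round to the next, and their entries have $O(\log n)$ bits, so each round takes polynomial time.
\end{proof}

\paragraph{Remark.} The number of rounds can be made independent of $L$ by using complete pivoting in Step 1, as in \cite{DGTY}. This writes $A=\sum_t d_tf_tg_t^T$, with at most $m$ terms, $|f_t|_\infty,|g_t|_\infty\le1$, and $|d_{t+1}|\le2|d_t|$. The search starts from $|\det M|=|d_1\cdots d_k|$. By the Cauchy--Binet formula, $|\det M|\le m^k(kn)^{2k}2^{mk}|d_1\cdots d_k|$ throughout. So there are $O(k(m+\log n))$ rounds for any real matrix $A$.

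\section{An $(m^k\poly(nm))$-time algorithm for \css}\label{sec:css}

We now turn to selecting columns. The following proof is the weighted maximum-determinant argument of \cite{CGK}. We perturb the weights, so that the input need not be perturbed.

\begin{theorem}\label{thm:css}
There is a set $S$ of $k$ columns with $d_p(A_j,A_S)\le(k+1)\delta_j$ for every $j$. Consequently, trying all sets of $k$ columns gives error at most $(k+1)\delta$ in time $m^k\poly(nm)$.
\end{theorem}
\begin{proof}
Let $\varepsilon>0$ and $w_j=\delta_j+\varepsilon$. Among the vectors $A^\star_j/w_j$, choose a basis of their span whose determinant, in fixed coordinates on that span, is largest in absolute value. Its index set $S$ has size at most $k$. By Cramer's rule, each $A^\star_j/w_j$ equals $\sum_{i\in S}c_iA^\star_i/w_i$ with all $|c_i|\le1$. Thus
$$\Bigl|\frac{A_j}{w_j}-\sum_{i\in S}c_i\frac{A_i}{w_i}\Bigr|_p=\Bigl|\frac{\Delta_j}{w_j}-\sum_{i\in S}c_i\frac{\Delta_i}{w_i}\Bigr|_p\le k+1,$$
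and so $d_p(A_j,A_S)\le(k+1)(\delta_j+\varepsilon)$. One of the finitely many sets $S$ occurs for arbitrarily small $\varepsilon$. Take this set, and pad it to size $k$ if necessary.
\end{proof}

\section{A $\poly(nm)$-time bi-criteria algorithm for \css}\label{sec:bi}

When $O(k\log m)$ columns are allowed, we can do without determinants. It is enough to know that, in any set of columns, all but $k$ are close to the span of the others.

\begin{lemma}\label{lem:loo}
For every $T\subseteq[m]$, at most $k$ indices $j\in T$ satisfy $d_p(A_j,A_{T\setminus\{j\}})>(k+1)\delta_j$.
\end{lemma}
\begin{proof}
Suppose there are $k+1$ such indices. Take a nontrivial relation $\sum_ic_iA^\star_i=0$ among them, and let $j$ maximize $|c_j|\delta_j$ subject to $c_j\ne0$. Then
$$\Bigl|\sum_ic_iA_i\Bigr|_p=\Bigl|\sum_ic_i\Delta_i\Bigr|_p\le(k+1)|c_j|\delta_j .$$
Dividing by $|c_j|$ gives $d_p(A_j,A_{T\setminus\{j\}})\le(k+1)\delta_j$, a contradiction.
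\end{proof}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE An integer $k$ and a matrix $A$
\ENSURE A set of $O(k\log m)$ column indices
\STATE $J\leftarrow[m]$, $S\leftarrow\emptyset$.
\WHILE{$|J|>8k$}
\STATE Draw $\lceil\log_2(10m)\rceil$ independent, uniformly random sets $C\subseteq J$ of size $8k$.
\STATE For each $C$, let $\mu(C)$ be the $\lceil|J|/2\rceil$th smallest of the numbers $d_p(A_j,A_C)$, $j\in J$.
\STATE Take the $C$ with the least $\mu(C)$ and add it to $S$.
\STATE Remove from $J$ the $\lceil|J|/2\rceil$ indices with the smallest $d_p(A_j,A_C)$.
\ENDWHILE
\STATE Add $J$ to $S$ and output $S$.
\end{algorithmic}
\caption{Selecting columns by repeated halving.}\label{alg:bi}
\end{algorithm}

\begin{theorem}\label{thm:bi}
Algorithm~\ref{alg:bi} runs in time $\poly(nm)$ and selects at most $8k(1+\log_2m)$ columns. With probability at least $9/10$, they satisfy $\min_V|A-A_SV|_p\le4^{1/p}(k+1)\delta$.
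\end{theorem}
\begin{proof}
There are at most $\log_2m$ rounds, which gives the bounds on time and size. Let $\tau_1\ge\dots\ge\tau_m$ be the numbers $\delta_j$ in sorted order.

Consider a round with $|J|=s$, and call $j\in J$ \emph{bad} for $C$ if $d_p(A_j,A_C)>(k+1)\delta_j$. No member of $C$ is bad. If $C$ is random and $j$ is uniform in $J\setminus C$, then, given $T=C\cup\{j\}$, the index $j$ is uniform in $T$. By Lemma~\ref{lem:loo} it is bad with probability at most $k/(8k+1)<1/8$. By Markov's inequality, with probability at least $1/2$ at most $s/4$ indices are bad for $C$. Moreover, fewer than $s/4$ indices have $\delta_j>\tau_{\lceil s/4\rceil}$. Hence, with probability at least $1/2$,
\begin{equation}\label{eq:median}
\mu(C)\le(k+1)\tau_{\lceil s/4\rceil}.
\end{equation}
The best of the sampled sets therefore violates \eqref{eq:median} with probability at most $1/(10m)$. With probability at least $9/10$, it satisfies \eqref{eq:median} in every round.

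Assume this, and renumber the columns so that $J=\{1,\dots,|J|\}$ at all times. A column $i$ that is removed when $|J|=s$ has $i\le s$, and so
$$d_p(A_i,A_S)\le(k+1)\tau_{\lceil s/4\rceil}\le(k+1)\tau_{\lceil i/4\rceil}.$$
The columns that are never removed belong to $S$. Each value of $\lceil i/4\rceil$ occurs at most four times, so taking the $\ell_p$ norm over $i$ completes the proof.
\end{proof}

\section{Conclusions}

A $\poly(k)$-approximation to \lra{} can be found in polynomial time, for every $p$, by a local search that maintains a rank-$k$ solution throughout. Its analysis consists of a trace bound and a cofactor bound. We did not try to optimize the factor $O(k^3)$, in which the first bound accounts for $k$ and the second for $k^2$. It would be interesting to know whether an equally simple polynomial-time algorithm can match the factor $O(k)$ of exhaustive search.

\end{document}
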